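# A Likelihood-Ratio Proof of the Class-wise Rationalization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise adversarial rationalization (CAR) finds evidence for a class through a game between two rationale generators and a discriminator. Chang, Zhang, Yu and Jaakkola solved this game in a bag-of-word model: the counterfactual generator copies the factual word frequencies as far as it can, and, under additional assumptions, the factual generator maximizes a class-wise mutual information. We give a simpler proof of their theorem. Both payoffs depend only on a product of independent likelihood ratios, one per word. The counterfactual strategy then follows from Jensen's inequality, and the factual strategy from dropping the factors equal to one and passing to a vertex of a polytope. The proof is self-contained, takes no derivatives, and uses fewer hypotheses than the original.

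## 1 Introduction

A rationale is a small part of a text offered as evidence for a prediction [10]. Since one text can contain evidence for several conclusions, Chang *et al.* [3] introduced CAR, which extracts a separate rationale for each class. Their main theorem [3, Theorem 1] explains why the game selects informative words.

The original proof works with sums over all possible rationales. It differentiates the counterfactual payoff in each word frequency and locates a stationary point [3, eqs. (14)–(15)]. It then differentiates the factual payoff to solve an auxiliary problem without sparsity [3, Lemma 1.2]. Finally, it separates loose from binding sparsity constraints, and treats the latter by exchanging mass between two words.

We work with the *likelihood ratio* of a random factual rationale instead. This replaces the first derivative computation by a one-line inequality. The second computation, the auxiliary problem and the case distinction are no longer needed. Nor are three hypotheses: differentiability of the payoff functions, the one-variable convexity condition on the factual payoff function, and the upper bound on the sparsity level [3, eq. (20)]. The equality case of our inequality also gives uniqueness of the counterfactual strategy under strict concavity. The entire proof is in appendix A.1.

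## 2 Related Work

Two bodies of work bear on this paper. The first treats rationalization as a game or an information maximization problem, beginning with generator-predictor models [10, 5]. Later analyses, such as those of invariance [4] and interlocking [13], concern different games. The closest work is [3], which contains the only earlier proof of the theorem that we know. We keep three of its ideas: changing one counterfactual word at a time, perturbing two factual words in opposite directions, and identifying all-or-nothing strategies with sets of words.

The second concerns comparisons of distributions. The form of the optimal discriminator comes from [8], and adversarial objectives were related to $f$-divergences in [11]. Our Jensen step is a small instance of the classical argument behind data processing for $f$-divergences [2, 7] and the convex order [12]. Distributions that are closest for many divergences at once are familiar from robust testing [9]. The supplementary appendix A.2 uses the idea of pipage rounding [1, 6].

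These tools are standard, and our contribution is their use to shorten the analysis of CAR. The proofs do not invoke any result from these references.

## 3 Class-wise Rationalization

This section sets up the game and states the theorem. Inequalities between vectors and the minimum $p\wedge q$ are taken coordinatewise, $e_i$ is the $i$-th unit vector, and script letters are sets. For $r\in[0,1]^N$, write

$$B_r(z)=\prod_{i=1}^N r_i^{z_i}(1-r_i)^{1-z_i},\qquad z\in\{0,1\}^N, \tag{1}$$

for the law of independent bits with means $r_i$.

### 3.1 Problem Formulation

A label $Y\in\{0,1\}$ has probabilities $\pi_0,\pi_1>0$, and we put $c=\pi_0/\pi_1$. A text $X\in\{0,1\}^N$ records which of $N$ words occur. It has law $B_P$ given $Y=0$ and law $B_Q$ given $Y=1$. We treat rationales for class 0, the other class being symmetric. The *class-0 words* form the set $\mathcal C=\{i:P_i>Q_i\}$.

A generator forms a rationale by keeping or deleting each word of the text independently. The factual generator acts when $Y=0$ and produces a law $B_p$ with $0\le p\le P$. The counterfactual generator acts when $Y=1$ and produces a law $B_q$ with $0\le q\le Q$. All such $p$ and $q$ are attainable, so we regard these vectors as the strategies. This is the model of [3, eqs. (4)–(5)].

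### 3.2 The CAR Game

**Discriminator:** Given $p$ and $q$, the discriminator $d:\{0,1\}^N\to[0,1]$ minimizes

$$-\sum_z\big[\pi_0B_p(z)\log d(z)+\pi_1B_q(z)\log(1-d(z))\big]. \tag{2}$$

Here and below, a term of weight zero is zero.

**Generators:** Let $h_0,h_1$ be increasing functions on $[0,1]$, finite except possibly for $h_0(0)=-\infty$ and $h_1(1)=+\infty$. Of the two conditions in [3, eq. (3)], we need only that

$$x\mapsto x\,h_1\!\left(\frac{a}{x+a}\right)\text{ is concave on }[0,1]\text{ for each }a\in(0,1]. \tag{3}$$

The concavity is strict for both choices named in [3], $h_1(u)=u$ and $h_1(u)=-\log(1-u)$. The factual and counterfactual payoffs are, respectively,

$$V(p,q)=\sum_z B_p(z)\,h_0(d(z)),\qquad U(p,q)=\sum_z B_q(z)\,h_1(d(z)), \tag{4}$$

where $d$ is optimal for the pair $(p,q)$, as in [3, eqs. (13), (17)].

**Sparsity:** The expected length of a factual rationale may not exceed a budget $\alpha\ge0$, so $p$ ranges over

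$$\mathcal K=\Big\{p:\ 0\le p\le P,\ \sum_i p_i\le\alpha\Big\}. \tag{5}$$

Call coordinate $i$ *fractional* if $0<p_i<P_i$. Call $p\in\mathcal K$ *basic* if it vanishes outside $\mathcal C$ and has at most one fractional coordinate. A basic strategy thus uses only class-0 words, and with at most one exception it keeps each word always or never.

### 3.3 How Does the Proof Work?

Draw a factual rationale. Each word contributes an independent factor $L_i$ to the likelihood ratio of "counterfactual" against "factual", and the discriminator uses only the product of these factors.

**The counterfactual generator:** Its payoff is the mean of a concave, nondecreasing function of the product. Moving $q_i$ toward $p_i$ pulls $L_i$ toward the constant 1, which cannot hurt, by Jensen's inequality. So $q_i$ should move until it reaches $p_i$ or its ceiling $Q_i$.

**The factual generator:** A word whose frequency is matched has $L_i=1$ and can be dropped at no cost. Only class-0 words remain. A convex payoff is maximized at a vertex of the remaining feasible set, and every vertex is basic.

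### 3.4 Information-theoretic Analysis

We now state the theorem of Chang *et al.*, with the assumptions from their appendix written out.

**Theorem 1.** *In the game of sections 3.1 and 3.2:*

**(1)** *For every factual strategy $p$, the payoff $U(p,\cdot)$ is maximized by $q^*=p\wedge Q$, that is,*

$$q_i^*=\min\{p_i,Q_i\}. \tag{6}$$

*This is the only maximizer if the concavity in* (3) *is strict and no word has $(p_i,Q_i)=(1,0)$.*

**(2)** *Assume that $F(p)=V(p,p\wedge Q)$ is convex on $\mathcal K$. Then $F$ has a basic maximizer on $\mathcal K$. Every maximizer, once its coordinates outside $\mathcal C$ are set to zero, is a convex combination of basic maximizers. If a basic maximizer has no fractional coordinate, then its rationale is $X_{\mathcal I^*}$, where*

$$\mathcal I^*\in\operatorname*{argmax}_{\mathcal I\subseteq\mathcal C,\ \sum_{i\in\mathcal I}P_i\le\alpha}\ \mathbb E\left[h\!\left(\frac{p_{X_{\mathcal I}|Y}(X_{\mathcal I}|0)}{p_{X_{\mathcal I}}(X_{\mathcal I})}\right)\,\middle|\,Y=0\right],\qquad h(x)=h_0(\pi_0x). \tag{7}$$

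Here $X_{\mathcal I}$ is the text restricted to $\mathcal I$, and $p_{X_{\mathcal I}|Y}$ and $p_{X_{\mathcal I}}$ are its conditional and marginal mass functions. The objective in (7) is the *class-wise mutual information*.

The qualifications in part (2) all belong to the original. Joint convexity is assumed just before [3, Theorem 1.2], on the whole box $0\le p\le P$. The possible fractional coordinate is the set $\mathcal J$ of that theorem, which asserts the argmax formula when $\mathcal J$ is empty. The budget and the function $h$ are left implicit in [3, eq. (8)]. Our formula for $h$ is the one that makes its equations (8) and (17) agree, as its proof requires.

### 3.5 Coping with Ties

The wording "the optimal" generator in [3] has to allow for ties. In part (1), if $(p_i,Q_i)=(1,0)$, then word $i$ reveals the label and every $q$ is optimal.

For part (2), take $c=1$, $h_0(u)=h_1(u)=u$, $P=(\frac34,\frac12)$, $Q=(\frac12,\frac12)$ and $\alpha=\frac12$. Then $F(p)=1/(2-2s^2)$ with $s=\max\{p_1-\frac12,0\}$, so all the assumptions of [3] hold. Yet $F$ is constant on $\mathcal K$, and $(\frac14,\frac14)$ is a maximizer with two fractional coordinates. This is why theorem 1 describes general maximizers through convex combinations. When the maximizer is unique, it is basic.

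## 4 Conclusion

Writing the CAR payoffs in terms of independent likelihood ratios reduces the theorem of Chang *et al.* to Jensen's inequality and the description of the vertices of a box cut by one half-space. The argument covers every sparsity level at once, along with nonsmooth payoffs and word probabilities equal to zero or one.

## A Proofs and Further Discussion

### A.1 Proof of Theorem 1

We first compute the discriminator and then take the two parts in turn. Draw $Z\sim B_p$ and define, with probability one,

$$L_i=\begin{cases}q_i/p_i&\text{if }Z_i=1,\\ (1-q_i)/(1-p_i)&\text{if }Z_i=0,\end{cases}\qquad L=\prod_iL_i=\frac{B_q(Z)}{B_p(Z)}. \tag{8}$$

The $L_i$ are independent. Also $\mathbb EL_i\le q_i+(1-q_i)=1$, where one of the two terms is absent from the mean if $p_i\in\{0,1\}$.

**Lemma 1.1.** *The optimal discriminator is $d=\pi_0B_p/(\pi_0B_p+\pi_1B_q)$ wherever the denominator is positive. In particular, $d(Z)=c/(c+L)$.*

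*Proof.* Each summand of (2) has the form $-a\log d-b\log(1-d)$. By the weighted AM–GM inequality, $d^a(1-d)^b$ is largest exactly at $d=a/(a+b)$. □

**Theorem 1.1. (Part (1) of theorem 1)** *We have $U(p,q)\le U(p,q^*)$ for all $0\le q\le Q$. The inequality is strict for $q\ne q^*$ if the concavity in* (3) *is strict and no word has $(p_i,Q_i)=(1,0)$.*

*Proof.* Adding a constant to $h_1$ affects neither (3) nor the maximizers, so assume $h_1(0)=0$. Put $k(x)=x\,h_1(c/(c+x))$. For $M\ge c$, the function $k(Mx)/M$ is the one in (3) with $a=c/M$. Hence $k$ is concave on $[0,\infty)$, and being nonnegative there, it is nondecreasing. By lemma 1.1, rationales with $B_p(z)=0$ contribute nothing to $U$, so

$$U(p,q)=\mathbb E\,k(L). \tag{9}$$

Either $q_i^*=p_i$ or $q_i\le Q_i=q_i^*<p_i$. In both cases $q_i^*=(1-t)q_i+tp_i$ for some $t\in[0,1]$. Replacing $q_i$ by $q_i^*$ therefore turns $L_i$ into $(1-t)L_i+t$. Condition on the value $r$ of $R=\prod_{j\ne i}L_j$. Then

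$$\mathbb E\,k\big((1-t)rL_i+tr\big)\ \ge\ (1-t)\,\mathbb E\,k(rL_i)+t\,k(r)\ \ge\ \mathbb E\,k(rL_i). \tag{10}$$

The first step is concavity, and the second holds because $\mathbb E\,k(rL_i)\le k(r\,\mathbb EL_i)\le k(r)$ by Jensen's inequality. So the replacement does not decrease $U$. Doing it for each $i$ in turn gives $U(p,q)\le U(p,q^*)$.

For strictness, consider the last coordinate $i$ that changes. There $t>0$ and $q_i\ne p_i$, so $L_i$ is either nonconstant or a constant below 1. As $k$ is now strictly concave, hence strictly increasing, the second step of (10) is strict for $r>0$. For each $j\ne i$ we already have $q_j=q_j^*$, so either $q_j\le p_j<1$, or $p_j=1$ and $q_j=Q_j>0$. Thus each $L_j$, and by independence $R$, is positive with positive probability. □

**Theorem 1.2. (Part (2) of theorem 1)** *If $F$ is convex on $\mathcal K$, it has a basic maximizer, and every maximizer becomes a convex combination of basic maximizers when set to zero outside $\mathcal C$. A basic maximizer without fractional coordinates outputs $X_{\mathcal I^*}$ with $\mathcal I^*$ as in* (7).

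*Proof.* By lemma 1.1, $F(p)=\mathbb E\,h_0(c/(c+L))$ with $q=p\wedge Q$. Whenever $p_i\le Q_i$ we have $L_i=1$, so

$$\text{replacing a coordinate }p_i\le Q_i\text{ by }0\text{ leaves }F\text{ unchanged.} \tag{11}$$

This applies to every $i\notin\mathcal C$. We may therefore work on the polytope $\mathcal K_0$ of points of $\mathcal K$ that vanish outside $\mathcal C$.

Every vertex of $\mathcal K_0$ is basic, since if $i\ne j$ are both fractional, then $p\pm\varepsilon(e_i-e_j)\in\mathcal K_0$ for small $\varepsilon$. Write any $p\in\mathcal K_0$ as a convex combination $\sum_v\lambda_vv$ of vertices with positive weights. Convexity gives $F(p)\le\sum_v\lambda_vF(v)$. Hence the best vertex is a maximizer, and if $p$ is a maximizer, so is every $v$ in the sum.

A basic strategy without fractional coordinates equals $P$ on some $\mathcal I\subseteq\mathcal C$ with $\sum_{i\in\mathcal I}P_i\le\alpha$, and is zero elsewhere. Every such $\mathcal I$ occurs. The reply $p\wedge Q$ equals $Q$ on $\mathcal I$ and is zero elsewhere. So both generators output $X_{\mathcal I}$, and lemma 1.1 reads

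$$d=\pi_0\,\frac{p_{X_{\mathcal I}|Y}(X_{\mathcal I}|0)}{p_{X_{\mathcal I}}(X_{\mathcal I})}.$$

Thus $F(p)$ is the objective in (7). If such a strategy maximizes $F$ over $\mathcal K$, its set $\mathcal I$ maximizes that objective. □

This completes the proof of theorem 1.

### A.2 The Convexity Assumption

This subsection is not needed for theorem 1. A remark in [3] says, without proof, that joint convexity holds for $h_0(u)=u$ and $h_0(u)=\log u$. It can fail for both. We show that the assumption cannot be removed for the first choice, and that a basic maximizer exists without it for the second.

**Linear payoff:** Take $P=(1,1)$, $Q=(\frac1{100},\frac1{100})$, $\alpha=1$ and $c=\frac1{1000}$. A basic strategy uses at most one word, so $L\ge\frac1{100}$ and $F\le\frac1{11}$. At $p=(\frac12,\frac12)$, however, $L=\frac1{2500}$ with probability $\frac14$, so $F\ge\frac14\cdot\frac57>\frac1{11}$. No basic strategy is optimal, and hence $F$ is not convex.

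**Logarithmic payoff:** Take $P=(1,1)$, $Q=(0,0)$ and $c=1$. Then $F(1-s,1-s)=s^2\log\frac{s^2}{1+s^2}$. This function has value and slope zero at $s=0$ and is negative for $s>0$, so $F$ is not convex on the box. Nevertheless, the following holds.

**Proposition 2.** *For $h_0=\log$, the function $F$ always has a basic maximizer on $\mathcal K$. If that maximizer has no fractional coordinate, its support satisfies* (7).

*Proof.* Neither (11) nor the last paragraph of the proof of theorem 1.2 used convexity, so it suffices to find a basic maximizer on $\mathcal K_0$. We have

$$\pi_0F(p)=\sum_z\psi\big(\pi_0B_p(z),\,\pi_1B_{p\wedge Q}(z)\big),\qquad \psi(a,b)=a\log\frac a{a+b},$$

so $F$ is continuous. Choose a maximizer $p\in\mathcal K_0$ with the fewest fractional coordinates. By (11), each of them satisfies $Q_i<p_i<P_i$.

Suppose $i\ne j$ are fractional. Consider the segment $p+t(e_i-e_j)$ on which these two coordinates stay in $[Q_i,P_i]$ and $[Q_j,P_j]$. The counterfactual reply is constant on this segment. We claim that $F$ is convex on it.

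Fix all the other bits of $z$, and let $\psi(a_{xy}(t),b_{xy})$ be the four terms with $(z_i,z_j)=(x,y)$. They vanish if the fixed bits have probability zero under either law. Otherwise, in the interior of the segment, $a_{xy}>0$ and $a_{xy}''=-2w(-1)^{x+y}$ for a constant $w>0$. Moreover $\partial_a\psi=\sigma(\log(a/b))$, where

$$\sigma(s)=\frac1{1+e^s}-\log(1+e^{-s}),\qquad \sigma'(s)=\frac1{(1+e^s)^2},\qquad\sigma(+\infty)=0.$$

So $\sigma$ is increasing and concave, and in particular $\partial_a^2\psi\ge0$. By independence, the values of $\log(a_{xy}/b_{xy})$ at $00,10,01,11$ are $s,\ s+\beta,\ s+\gamma,\ s+\beta+\gamma$. Here $s$ is finite, and $\beta,\gamma\in[0,\infty]$ because both factual frequencies exceed the counterfactual ones. The second derivative in $t$ of the sum of the four terms is therefore at least

$$2w\big[\sigma(s+\beta)+\sigma(s+\gamma)-\sigma(s)-\sigma(s+\beta+\gamma)\big]\ge0,$$

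by concavity of $\sigma$, with infinite values handled by taking limits. This proves the claim.

Since the maximizer $p$ is interior to the segment, both endpoints are maximizers. At an endpoint, one of the two coordinates equals its $P$-value, or equals its $Q$-value and can be set to zero by (11). Either way we obtain a maximizer with fewer fractional coordinates, a contradiction. □
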